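\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{myalgorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\A{\mathcal{A}}
\def\S{\mathcal{S}}
\def\M{\mathcal{M}}
\def\T{\mathcal{T}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\1{\mathbf{1}}
\def\unu{\underline{\nu}}

\begin{document}

\title{Average-Reward Reinforcement Learning for Multichain MDPs:\\ Matching the Model-Based Solution without a Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-3em}

\begin{abstract}
Yu and Heidt recently gave a reinforcement learning algorithm for finite multichain Markov decision processes (MDPs) that, given the transition graph and a balanced update schedule, converges to the optimal gain and eventually produces gain-optimal policies. We strengthen convergence to asymptotic equivalence with the model-based method. Our algorithm needs neither the graph nor a balanced schedule, and stores a bounded number of scalars per state-action pair. With $n$ retained observations per pair, its gain estimate and its policy solve the empirical MDP, which it never forms, to within $o(n^{-1/2})$ almost surely. If the rewards have moments of all orders, the error is $O(n^{-1+\delta})$ for any prescribed $\delta>0$. The exponent $1$ is sharp: a learner with error $o(1/n)$ must remember the entire table of transition counts. Under regular sampling we deduce the exact limit distribution and almost-sure rate of the gain estimate. Its local asymptotic minimax risk is optimal, including the constant, when the optimal policy is unique, and has the optimal tail exponent in general.
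\end{abstract}

\section{Introduction}

Model-free reinforcement learning (RL) methods keep a few numbers for each state-action pair of a Markov decision process (MDP). Model-based methods keep a whole table of transition counts and solve the resulting empirical MDP. This paper determines how much accuracy the smaller memory costs under the average-reward criterion, for finite MDPs with arbitrary chain structure.

In such an MDP the optimal gain $g^*$ may vary with the initial state. It is characterized by the nested average-reward optimality equations (AOE)
\begin{equation}\label{eq-aoe}
 g(s)=\max_{a\in\A(s)}(Pg)(s,a),\qquad g(s)+h(s)=\max_{a\in\A_*(s)}(r+Ph)(s,a),
\end{equation}
where $\A_*(s)$ is the set of maximizers in the first equation \cite[Chap.~9]{Put94}. These equations are awkward for learning. There is no underlying contraction, $h$ need not be unique even up to a constant, and $\A_*$ is discontinuous in the model.

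Yu and Heidt \cite{YH26} approach the problem through Bather's decomposition of the state space. Their main results \cite[Thms.~3.1 and~3.2]{YH26} state that, almost surely (a.s.), their gain estimates converge to $g^*$ and their policies are eventually gain-optimal. They assume that the transition graph is known and that the updates within each subsystem have positive and balanced frequencies. No rate is asserted, and the rate can be slow. With one state, one action, a constant reward, the reference function $f(Q)=Q$ and the admissible stepsize $1/(8n)$, the error is proportional to $\prod_{k\le n}(1-\frac1{8k})\asymp n^{-1/8}$, although the empirical MDP is exact.

Sharper guarantees are known in other settings. Zurek and Chen give sample complexity bounds for model-based methods \cite{ZuC24,ZuC25}, including general MDPs in \cite{ZuC24}. For weakly communicating MDPs, their model-free method \cite{ZuC26}, which builds on \cite{LBC25}, attains the span-based rate at small accuracies. Exact Gaussian limits are known for averaged Q-learning in discounted problems under a regularity condition on the optimal policy \cite{LYL23}. Mou et al.\ \cite{MKW22} obtain instance-optimal bounds, up to constant factors, for contractive problems and for average-reward policy evaluation. In smooth, strongly convex optimization, Frostig et al.\ \cite{FGKS15} match the risk of the empirical minimizer in one pass. We know of no earlier model-free method that is asymptotically equivalent to the model-based one for multichain control.

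We construct such a method. It has the two guarantees of \cite{YH26}, without the graph and under any schedule that selects each pair infinitely often (Theorem~\ref{thm-conv}). Our main result is that its outputs follow the solution of the empirical MDP along almost every sample path, to within nearly $1/n$ when the rewards have all moments (Theorem~\ref{thm-track}). This is nearly the effect of a single observation, and it holds whether or not optimal policies are tied. Exact limit laws and statistical optimality follow (Theorems~\ref{thm-limit} and~\ref{thm-eff}). Conversely, accuracy $o(1/n)$ is impossible without storing the model (Theorem~\ref{thm-memory}).

Several ingredients come from earlier work. Correcting a reference solution by solving a residual problem is the principle of iterative refinement \cite{GSW16} and of variance-reduced value iteration \cite{SWWY18}. The closest use of it is in \cite{ZuC26}, where it is combined with an error bound of Hoffman's type \cite{Hof52}. Our way of updating running sums when the reference changes is a blockwise form of the recursion in \cite{MKW22}. We add two things. The first is a clipping of the two multichain residuals, after which a crude discounted computation corrects both $g$ and $h$ without identifying any chain structure. The second is a schedule of corrections whose durations first grow and then shrink, so that neither the oldest nor the newest data are lost.

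Section~\ref{sec-prel} fixes notation and the sampling model. Section~\ref{sec-alg} presents the algorithm and its convergence results, and Section~\ref{sec-opt} states the limit laws and lower bounds. The proofs are in Sections~\ref{sec-proofs} and~\ref{sec-proofs2}. Section~\ref{sec-concl} discusses limitations.

\section{Preliminaries}\label{sec-prel}

\subsection{Average-reward and discounted MDPs: notation}

Let $\S$ be a finite state space and $\A$ a finite set of feasible pairs $z=(s,a)$. We write an MDP as $\M=(P,r)$, where $P\in\R^{\A\times\S}$ is the transition kernel and $r\in\R^\A$ the mean reward. A vector $v\in\R^\S$ is also regarded as an element of $\R^\A$, with $v(s,a)=v(s)$. The symbol $\|\cdot\|$ denotes the sup-norm and the induced matrix norm. Inequalities, maxima, products and quotients of vectors are componentwise, and $[v]_B$ is $v$ with every component clipped to $[-B,B]$.

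Let $\Pi$ be the set of nonrandomized stationary policies. For $\pi\in\Pi$, a subscript $\pi$ on a kernel or reward selects the rows $(s,\pi(s))$. Let $P^*_\pi$ be the Ces\`aro limit of the powers of $P_\pi$, let $Z_\pi=(I-P_\pi+P^*_\pi)^{-1}$, and let $\T_\pi$ be the set of transient states. The gain $g_\pi=P^*_\pi r_\pi$ and the bias $h_\pi=Z_\pi(r_\pi-g_\pi)$ satisfy
\begin{equation}\label{eq-basic}
 P^*_\pi P_\pi=P_\pi P^*_\pi=P^*_\pi,\qquad Z_\pi(I-P_\pi)=I-P^*_\pi,\qquad g_\pi+h_\pi=r_\pi+P_\pi h_\pi .
\end{equation}
The optimal gain is $g^*=\max_{\pi\in\Pi}g_\pi$. Call $\pi$ \emph{$\epsilon$-optimal} if $g_\pi\ge g^*-\epsilon$, and let $\Pi^*$ be the set of gain-optimal policies, those with $g_\pi=g^*$. There is $\pi\in\Pi^*$ for which $(g_\pi,h_\pi)$ solves \eqref{eq-aoe}. For these facts see \cite[Chaps.~8--10 and App.~A]{Put94}. We write $g_\pi(\M)$ and $g^*(\M)$ when the MDP varies.

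For $\lambda>0$, let $L_\pi=((1+\lambda)I-P_\pi)^{-1}=\sum_{k\ge0}(1+\lambda)^{-k-1}P_\pi^k$. For a reward $c\in\R^\A$, the discounted optimal value $V(c)=\max_\pi L_\pi c_\pi$ is the unique solution of
\begin{equation}\label{eq-disc}
 (1+\lambda)V(s)=\max_{a\in\A(s)}(c+PV)(s,a).
\end{equation}
The series shows that $\lambda L_\pi$ is stochastic and that
\begin{equation}\label{eq-L}
 L_\pi\ge \frac{I}{1+\lambda},\qquad \lambda P^*_\pi L_\pi=P^*_\pi,\qquad \|L_\pi(I-P_\pi)\|\le2,\qquad L_\pi\1_{\T_\pi}\le\sum_{k\ge0}P_\pi^k\1_{\T_\pi}=Z_\pi\1_{\T_\pi}.
\end{equation}

\subsection{The RL setting and the empirical MDP}

At iteration $t$, a set $Y_t\subset\A$ is selected, possibly at random and on the basis of the past. For each $z\in Y_t$ the learner observes a reward and a successor $(R,S')$. Given the past and $Y_t$, this observation has a fixed law $F_z$, with mean reward $r(z)$ and successor distribution $P(z,\cdot)$. The following is assumed throughout.

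\begin{assumption}\label{cond-basic}
The rewards have finite variance, and a.s.\ every pair is selected infinitely often.
\end{assumption}

We divide time into \emph{sweeps}. A sweep ends as soon as every pair has been observed in it. In sweep $n$ the learner \emph{retains} at most $\ell_n=\lceil\log^2(n+1)\rceil$ observations of each pair, namely the first ones. The usual schedules lose only finitely many observations in this way (Remark~\ref{rem-all}). Since retention is decided before an observation is seen, the retained observations of $z$ are i.i.d.\ with law $F_z$, by Doob's optional skipping theorem \cite[Chap.~III]{Doo53}.

Let $\nu_n(z)$ be their number after $n$ sweeps, and let $\unu_n=\min_z\nu_n(z)$. Thus $n\le\nu_n(z)\le n\ell_n$. The \emph{empirical MDP} $\hat\M_n=(\hat P_n,\hat r_n)$ consists of the transition frequencies and mean rewards of these observations. The learner stores $\nu_n$ and $\hat r_n$, but not $\hat P_n$.

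\section{The algorithm}\label{sec-alg}

Fix $\delta\in(0,1/2)$ and an integer $K\ge37/\delta$. We first describe a procedure that depends on an integer \emph{base} $b\ge\max\{256,2K\}$. Set
\[
 N=b^{70+2K},\qquad \lambda=b^{-7},\qquad \epsilon_j=b^{1-j}\quad(0\le j\le 2K).
\]
The exponents are chosen to make the estimates easy to check.

The procedure has levels $0,\dots,2K$, and level $j$ aims at accuracy $\epsilon_j$. Each level publishes a \emph{record} $(\rho,g,h,G,H)$, with $g,h\in\R^\S$ and $\rho,G,H\in\R^\A$. Here $\rho$ is a working reward and $(g,h)$ is an approximate solution. The tables $G$ and $H$ approximate $\nu_n\hat P_ng$ and $\nu_n\hat P_nh$. Whenever an observation of $z$ with successor $S'$ is retained, every record in memory is updated by
\begin{equation}\label{eq-update}
 G(z)\leftarrow G(z)+g(S'),\qquad H(z)\leftarrow H(z)+h(S').
\end{equation}
The record of level $0$ is identically zero.

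\subsection{The four phases of a refinement}

A \emph{run} of level $j\ge1$ starts at the end of some sweep $n$ and lasts $m_j\ge b^{70}$ sweeps. It copies the current record $(\rho,g,h,G,H)$ of level $j-1$ and keeps updating the copy by \eqref{eq-update}. It uses the scale $\epsilon=2\epsilon_{j-1}$ and the following sampled value iteration.

\medskip\noindent
\textsc{Solve}$(\tilde c)$. Start from $v_0=0$. For $i=1,\dots,b^8$, spend $b^{58}$ sweeps averaging $v_{i-1}(S')$ over the retained observations of each pair. This gives $P_iv_{i-1}$, where $P_i$ is the empirical kernel of these sweeps. Put $Q_i=(\tilde c+P_iv_{i-1})/(1+\lambda)$. Let $v_i(s)$ be $[\max_aQ_i(s,a)]_{b^5\epsilon}$, rounded toward zero to a multiple of $b^{-23}\epsilon$. Return the last $v_i$ and a policy greedy with respect to the last $Q_i$. A call takes $b^{66}$ sweeps.

\paragraph{Phase 1: clipped residuals.} Move the working reward toward $\hat r_n$, and form two residuals:
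\[
 \rho'=\rho+[\hat r_n-\rho]_{\epsilon/2},\qquad
 \tilde w=[G/\nu_n-g]_{b^3\epsilon},\qquad
 \tilde u=[\rho'+H/\nu_n-h-g]_{b^3\epsilon}.
\]

\paragraph{Phase 2: correction of $g$.} Let $v$ and $\pi$ be the vector and the policy returned by \textsc{Solve}$(\tilde w+\lambda\tilde u)$.

\paragraph{Phase 3: correction of $h$.} Let $x$ be the vector returned by \textsc{Solve}$(\tilde u-v)$.

\paragraph{Phase 4: correction of the sums.} Spend the remaining $m_j-2b^{66}$ sweeps averaging $v(S')$ and $x(S')$ for each pair. This gives $\check Pv$ and $\check Px$, where $\check P$ is the empirical kernel of these sweeps. Then publish $\pi$ and the record
\[
 \big(\rho',\ g+v,\ h+x,\ G+\nu_{n+m_j}\check Pv,\ H+\nu_{n+m_j}\check Px\big).
\]
They replace any earlier output of level $j$.

\subsection{Scheduling the refinements}

A large correction must be made early, because the observations that precede it cannot be evaluated again. A small correction must be made quickly, because the empirical MDP keeps moving. We therefore use two kinds of levels.
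\begin{itemize}
\item Level $j\le K$ runs once, from the end of sweep $b^{68+2j}$ to the end of sweep $b^{70+2j}$. In particular, level $K$ publishes at sweep $N$.
\item Level $j=K+i$, for $1\le i\le K$, has $m_j=Nb^{-2i}$. It starts when level $j-1$ first publishes, and then runs repeatedly without pause.
\end{itemize}
At coinciding times, publishing precedes copying. Level $2K$ first publishes before sweep $2N$.

\begin{myalgorithm}\label{alg}
Let $b_1=\max\{256,2K\}$, let $N_k=b_k^{70+2K}$, and let $b_{k+1}$ be the largest integer with $2N_{k+1}\le b_kN_k$. For each $k$, run the procedure with base $b_k$ from sweep $b_k^{70}$ to sweep $b_kN_k$, and then erase it. All procedures use the same observations. After sweep $n\in[2N_k,2N_{k+1})$, output the vector $g^{(n)}=g$ and the policy $\pi^{(n)}=\pi$ currently published by level $2K$ of procedure $k$. For $n<2N_1$ the outputs are arbitrary.
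\end{myalgorithm}

We have $b_{k+1}>b_k$, because $2(1+1/b_k)^{70+2K}\le2e^2<b_k$. The algorithm uses no information about $\M$ other than $\S$ and $\A$.

\subsection{Convergence results}

\begin{theorem}[Convergence and finite-time optimality]\label{thm-conv}
Algorithm~\ref{alg} stores $O_\delta(|\A|)$ scalars and uses $O_\delta(1)$ amortized arithmetic operations per observation. With rewards in $\{0,1\}$, it stores $O_\delta(|\A|\log n)$ bits after $n\ge2$ sweeps. For every finite MDP, a.s., $g^{(n)}\to g^*$ and $\pi^{(n)}\in\Pi^*$ for all large $n$. If the rewards have moments of all orders, so does the last $n$ with $\pi^{(n)}\notin\Pi^*$.
\end{theorem}

The main result concerns the error of the outputs as a solution of the empirical MDP,
\[
 D_n=\max\Big\{\big\|g^{(n)}-g^*(\hat\M_n)\big\|,\ \big\|g_{\pi^{(n)}}(\hat\M_n)-g^*(\hat\M_n)\big\|\Big\}.
\]

\begin{theorem}[Equivalence with the model-based solution]\label{thm-track}
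For every finite MDP:
\begin{itemize}
\item[\rm(i)] $D_n=o(\unu_n^{-1/2})$ a.s.
\item[\rm(ii)] If the rewards have moments of all orders, then $D_n=O(\unu_n^{-1+\delta})$ a.s.
\end{itemize}
\end{theorem}

Both theorems are proved in Section~\ref{sec-proofs}. In outline, each run divides the error by $b$ and adds at most $b^{46}$ to the error in the sums $G$ and $H$. Since this exponent does not depend on $K$, the final error is a fixed power of $b$ divided by $n$. On the other hand, $b\le n^{1/(70+2K)}$.

\begin{remark}[Using all observations]\label{rem-all}
Suppose that sweep $n$ lasts $o(\log^2n)$ iterations a.s. This holds for synchronous and round-robin sampling. It also holds when pairs are selected by an irreducible Markov chain on $\A$, whose cover times have geometric tails. Then only finitely many observations are discarded. Theorem~\ref{thm-track} remains true with $\hat\M_n$ replaced by the empirical MDP of \emph{all} observations up to any iteration of sweep $n+1$. This is verified at the end of Section~\ref{sec-proofs}.
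\end{remark}

\section{Limit laws and optimality}\label{sec-opt}

\subsection{Exact asymptotics of the gain estimate}

\begin{assumption}[Regular sampling]\label{cond-reg}
Observations made in the same iteration are independent given the past and $Y_t$. Almost surely, sweep $n$ lasts $o(\log^2n)$ iterations, and the fraction of iterations that select $z$ converges to a constant $q_z>0$.
\end{assumption}

Fix a state $s$, and let $T_t=g^{(n(t))}(s)$, where $n(t)$ is the number of sweeps completed in $t$ iterations. For $\pi\in\Pi^*$ and $z=(y,\pi(y))$, define
\[
 \psi_{\pi,z}(R,S')=P^*_\pi(s,y)\big(R+h_\pi(S')-h_\pi(y)-g^*(y)\big)+Z_\pi(s,y)\big(g^*(S')-g^*(y)\big),
\]
and let $\psi_{\pi,z}=0$ for all other pairs. By \eqref{eq-basic}, $\psi_{\pi,z}$ has mean zero under $F_z$. Its second term accounts for uncertainty about where the process settles, and vanishes if $g^*$ is constant. Let $(W_\pi)_{\pi\in\Pi^*}$ be a centered Gaussian vector with
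\[
 \operatorname{Cov}(W_\pi,W_\mu)=\sum_zq_z^{-1}\E_{F_z}[\psi_{\pi,z}\psi_{\mu,z}],\qquad\text{and put}\quad \sigma^2=\max_{\pi\in\Pi^*}\operatorname{Var}W_\pi .
\]

\begin{theorem}[Limit distribution and exact rate]\label{thm-limit}
Under Assumption~\ref{cond-reg}, $\sqrt t\,(T_t-g^*(s))$ converges in distribution to $\max_{\pi\in\Pi^*}W_\pi$, and
\[
 \limsup_{t\to\infty}\sqrt{\frac{t}{2\log\log t}}\;|T_t-g^*(s)|=\sigma\qquad\text{a.s.}
\]
\end{theorem}

Maxima of Gaussians are the familiar limits for estimators that keep all the data; see \cite{LQW22} for batch average-reward policy learning. Here this limit is obtained without keeping the data or the model.

To compare with arbitrary estimators, consider local perturbations of $\M$. Let $\phi=(\phi_z)$ be a family of bounded measurable functions with $\E_{F_z}\phi_z=0$. For large $t$, let $\M_{\phi,t}$ be the MDP with observation laws $(1+t^{-1/2}\phi_z)\,dF_z$, and let $\Pr_{\phi,t}$ be the law of its first $t$ iterations. For estimators $U=(U_t)$ based on these iterations and for $\alpha>0$, define
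\[
 \mathcal R(U,\alpha)=\sup_\phi\,\limsup_{t\to\infty}\ \Pr_{\phi,t}\Big(\sqrt t\,\big|U_t-g^*(\M_{\phi,t})(s)\big|>\alpha\Big).
\]
Let $\bar\Phi$ be the standard normal upper tail. Let $J$ be the number of distinct families $(\psi_{\pi,z})_z$, $\pi\in\Pi^*$, up to a.s.\ equality.

\begin{theorem}[Statistical optimality]\label{thm-eff}
Suppose that Assumption~\ref{cond-reg} holds with a deterministic schedule, that the rewards are bounded, and that $\sigma>0$. Then, for every $\alpha>0$ and every $U$,
\[
 \mathcal R(U,\alpha)\ge2\bar\Phi(\alpha/\sigma),\qquad\text{whereas}\qquad \mathcal R(T,\alpha)\le(J+1)\bar\Phi(\alpha/\sigma).
\]
\end{theorem}

The competitor $U$ may know the transition graph and store all observations. The two bounds coincide if $J=1$, and in particular if the optimal policy is unique. For every $J$, both have logarithm asymptotic to $-\alpha^2/(2\sigma^2)$ as $\alpha\to\infty$.

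\subsection{Sharpness of the exponent}

Consider independent synchronous sampling, $Y_t=\A$, with rewards in $\{0,1\}$. A \emph{finite-memory learner} has a state $\omega_n$ in a finite set $\Omega_n$. It computes $\omega_n$ from $n$, $\omega_{n-1}$, the observations of sweep $n$ and fresh randomness. Its estimate $\tilde g_n$ is a function of $(n,\omega_n)$.

\begin{theorem}[Accuracy $o(1/n)$ requires the model]\label{thm-memory}
Suppose that a finite-memory learner satisfies $n\|\tilde g_n-g^*(\hat\M_n)\|\to0$ in probability for every such MDP on $(\S,\A)$. Then, for every $m\ge1$,
\[
 |\Omega_m|\ge\binom{m+|\S|-1}{|\S|-1}^{|\A|},
\]
which is the number of possible tables of transition counts after $m$ sweeps.
\end{theorem}

Thus $O_\delta(|\A|\log n)$ bits suffice for accuracy $n^{-1+\delta}$, while accuracy $o(1/n)$ requires at least $(|\S|-1)|\A|\log_2(n/|\S|)$ bits.

\section{Convergence proofs for the algorithm}\label{sec-proofs}

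\subsection{Supporting lemmas}

Call a kernel \emph{$\kappa$-regular} if, for every $\pi\in\Pi$, we have $\|Z_\pi\|\le\kappa$ and $P^*_\pi(s,s)\ge1/\kappa$ at every recurrent state $s$. We begin with a multichain form of Schweitzer's perturbation formula \cite{Sch68}.

\begin{lemma}[Perturbation]\label{lem-pert}
For two MDPs $(P,r)$ and $(P',r')$ and any $\pi\in\Pi$, with primes marking the quantities of the second,
\begin{equation}\label{eq-pert}
 g'_\pi-g_\pi=P'^*_\pi\big[(r'-r)_\pi+(P'-P)_\pi h_\pi\big]+Z'_\pi(P'-P)_\pi g_\pi .
\end{equation}
If both kernels are $\kappa$-regular, then the gains of $\pi$, and also the optimal gains, differ by at most $\|r'-r\|+3\kappa\|r\|\|P'-P\|$.

Let $p_{\min}$ be the least positive entry of $P$. The kernels with the same support as $P$ and with positive entries at least $p_{\min}/2$ are all $\kappa$-regular for some $\kappa=\kappa(|\S|,p_{\min})$. On this set, $P'^*_\pi$ and $Z'_\pi$ are Lipschitz functions of $P'$.
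\end{lemma}

\begin{proof}
By \eqref{eq-basic},
\[
 g'_\pi=P'^*_\pi(r'_\pi+P'_\pi h_\pi-h_\pi)=P'^*_\pi\big[(r'-r)_\pi+(P'-P)_\pi h_\pi\big]+P'^*_\pi g_\pi,
\]
and $P'^*_\pi g_\pi-g_\pi=Z'_\pi(P'_\pi-I)g_\pi=Z'_\pi(P'-P)_\pi g_\pi$. This gives \eqref{eq-pert}. The bound follows from $\|g_\pi\|\le\|r\|$ and $\|h_\pi\|\le2\kappa\|r\|$.

The support determines the recurrent classes. The stationary distributions and absorption probabilities then solve nonsingular linear systems, so $P'^*_\pi$ and $Z'_\pi$ are rational functions of $P'_\pi$ with nonvanishing denominators. The last assertions follow because the set in question is compact and convex, and only finitely many supports are possible for $P'_\pi$.
\end{proof}

Call $(g,h)$ an \emph{$\epsilon$-solution} of $(P,r)$ if
\[
 \|g-g^*\|\le\epsilon\qquad\text{and}\qquad r+Ph-h-g\le\epsilon\ \text{ on }\A .
\]
The second condition is one-sided and involves all actions, so it does not refer to $\A_*$. The next lemma finds an exact solution near an approximate one. Its constant involves no optimality gap.

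\begin{lemma}[Error bound]\label{lem-hoffman}
Let $P$ be $b$-regular and let $(g,h)$ be an $\epsilon$-solution of $(P,r)$. There is $f\in\R^\S$ with $\|f\|\le2b^2\epsilon$ and $r+P(h+f)-(h+f)-g^*\le0$.
\end{lemma}

\begin{proof}
Let $c=r+Ph-h-g^*$, so that $c\le2\epsilon$. For every $\pi$ we have $P^*_\pi c_\pi=P^*_\pi(g_\pi-g^*)\le0$, with equality if $\pi\in\Pi^*$. Put $\bar c=\max\{c,-2b\epsilon\}$.

Consider a recurrent class of a policy $\pi$. If $\bar c_\pi=c_\pi$ on the class, the stationary mean of $\bar c_\pi$ is nonpositive. Otherwise $\bar c_\pi=-2b\epsilon$ at a state of stationary probability at least $1/b$, and the mean is at most $2\epsilon-2\epsilon=0$. Since also $\bar c\ge c$, the MDP $(P,\bar c)$ has optimal gain zero. Let $f=Z_\pi\bar c_\pi$ be the bias of an optimal policy that solves its AOE. As the gain is constant, $f\ge\bar c+Pf\ge c+Pf$ on all of $\A$. Finally, $\|f\|\le b\|\bar c\|\le2b^2\epsilon$.
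\end{proof}

The following lemma is the central step. The unclipped residuals may be large and negative at some pairs, however small $\epsilon$ is. The lemma shows that clipping them to a multiple of $\epsilon$ loses nothing that the correction needs. Recall that $b\ge256$ and $\lambda=b^{-7}$.

\begin{lemma}[Refinement by clipped residuals]\label{lem-refine}
Let $P$ be $b$-regular and let $(g,h)$ be an $\epsilon$-solution of $(P,r)$, with $\epsilon>0$. Put
\[
 \bar w=[Pg-g]_{b^3\epsilon},\qquad \bar u=[r+Ph-h-g]_{b^3\epsilon},\qquad c=\bar w+\lambda\bar u .
\]
\begin{itemize}
\item[\rm(i)] $\|V(c)\|\le2\epsilon$, and every $\pi$ with $L_\pi c_\pi\ge V(c)-\lambda\epsilon$ is $6b^{-2}\epsilon$-optimal for $(P,r)$.
\item[\rm(ii)] If $\|v-V(c)\|\le\lambda\epsilon$, then $\|V(\bar u-v)\|\le4b^4\epsilon$.
\item[\rm(iii)] If in addition $\|x-V(\bar u-v)\|\le\lambda\epsilon$, then $(g+v,h+x)$ is a $6b^{-2}\epsilon$-solution of $(P,r)$.
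\end{itemize}
\end{lemma}

\begin{proof}
Write $w=Pg-g$, $u=r+Ph-h-g$ and $e=g^*-g$, and take $f$ from Lemma~\ref{lem-hoffman}. The residuals of the exact solution $(g^*,h+f)$ are
\[
 w^*=w+Pe-e\le0,\qquad u^*=u+Pf-f-e\le0 .
\]
By \eqref{eq-basic}, every policy $\mu$ satisfies
\begin{equation}\label{eq-loss}
 g_\mu-g^*=P^*_\mu u^*_\mu+Z_\mu w^*_\mu .
\end{equation}
Since $w\le2\epsilon$ and $u\le\epsilon$, the clipping acts only from below. Hence
\begin{align*}
 w^\circ&:=\bar w+Pe-e=\max\{w^*,\,-b^3\epsilon+Pe-e\},\\
 u^\circ&:=\bar u+Pf-f-e=\max\{u^*,\,-b^3\epsilon+Pf-f-e\}.
\end{align*}
As $4b^2+1\le b^3/2$, the second argument of each maximum lies in $[-\frac32b^3\epsilon,-\frac12b^3\epsilon]$. Consequently
\[
 w^*\le w^\circ\le0,\qquad u^*\le u^\circ\le0,\qquad \|u^\circ\|\le\tfrac32b^3\epsilon,
\]
and
\begin{equation}\label{eq-inactive}
 \text{an entry of $w^\circ$ or $u^\circ$ that exceeds $-\tfrac12b^3\epsilon$ equals the same entry of $w^*$ or $u^*$.}
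\end{equation}
If $\mu\in\Pi^*$, then $w^*_\mu=0$, and \eqref{eq-loss} forces $u^*_\mu=0$ at the recurrent states of $\mu$. The same then holds for $w^\circ_\mu$ and $u^\circ_\mu$. By \eqref{eq-L},
\begin{equation}\label{eq-optpol}
 w^\circ_\mu=0,\qquad L_\mu u^\circ_\mu\ge-\tfrac32b^3\epsilon\,Z_\mu\1_{\T_\mu}\ge-\tfrac32b^4\epsilon\qquad(\mu\in\Pi^*).
\end{equation}

(i) We have $c=((1+\lambda)e-Pe)+(w^\circ+\lambda u^\circ)+\lambda(f-Pf)$. So, for every $\mu\in\Pi$,
\begin{equation}\label{eq-decomp}
 L_\mu c_\mu=e+L_\mu(w^\circ_\mu+\lambda u^\circ_\mu)+\lambda L_\mu(I-P_\mu)f .
\end{equation}
The middle term is nonpositive, and the last has norm at most $4b^2\lambda\epsilon$. Together with \eqref{eq-optpol}, this gives
\begin{equation}\label{eq-Ve}
 -(\tfrac32b^4+4b^2)\lambda\epsilon\le V(c)-e\le4b^2\lambda\epsilon .
\end{equation}
In particular, $\|V(c)\|\le2\epsilon$.

Put $\eta=2b^4\lambda\epsilon=2b^{-3}\epsilon$, and let $\pi$ be as in the statement. By \eqref{eq-decomp} and \eqref{eq-Ve},
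\[
 L_\pi w^\circ_\pi+\lambda L_\pi u^\circ_\pi\ge-(\tfrac32b^4+8b^2+1)\lambda\epsilon\ge-\eta .
\]
Both terms on the left are nonpositive, so each is at least $-\eta$. By \eqref{eq-L}, $w^\circ_\pi\ge-2\eta$ and $P^*_\pi u^\circ_\pi\ge-\eta$. Regularity then gives $u^\circ_\pi\ge-b\eta$ at the recurrent states of $\pi$. These entries are in the range covered by \eqref{eq-inactive}. Therefore $w^*_\pi=w^\circ_\pi$ and $P^*_\pi u^*_\pi=P^*_\pi u^\circ_\pi$, and \eqref{eq-loss} yields $g_\pi-g^*\ge-\eta-2b\eta\ge-6b^{-2}\epsilon$.

(ii) By \eqref{eq-Ve}, $\|v-e\|\le\eta$. Since $\bar u-v=u^\circ+(f-Pf)+(e-v)$, the vector $L_\mu(\bar u_\mu-v)$ differs from $L_\mu u^\circ_\mu\le0$ by at most $4b^2\epsilon+\eta/\lambda$, for every $\mu$. Using \eqref{eq-optpol}, we obtain $\|V(\bar u-v)\|\le(\frac32b^4+4b^2+2b^4)\epsilon\le4b^4\epsilon$.

(iii) We have $\|g+v-g^*\|\le\eta$. Let $V'=V(\bar u-v)$. By $u\le\bar u$ and \eqref{eq-disc}, the new residual satisfies
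\[
 u-v+Px-x\le\bar u-v+PV'-V'+2\lambda\epsilon\le\lambda\|V'\|+2\lambda\epsilon\le5b^{-3}\epsilon .\qedhere
\]
\end{proof}

\begin{lemma}[Accuracy of \textsc{Solve}]\label{lem-solve}
Let $V=V(c)$ and $L_\pi$ be defined from a kernel $\bar P$. Suppose that $\|V\|\le b^5\epsilon$, that $\|\tilde c-c\|\le b^{-23}\epsilon$, and that $\|P_i-\bar P\|\le2b^{-28}$ for all $i$. Then the output $(v,\pi)$ of \textsc{Solve}$(\tilde c)$ satisfies $\|v-V\|\le\lambda\epsilon$ and $L_\pi c_\pi\ge V-\lambda\epsilon$.
\end{lemma}

\begin{proof}
Let $Q=(c+\bar PV)/(1+\lambda)$. Since $\|v_{i-1}\|\le b^5\epsilon$,
\[
 \|Q_i-Q\|\le\frac{\|v_{i-1}-V\|+3b^{-23}\epsilon}{1+\lambda}.
\]
Clipping does not increase the distance to $V$, and rounding adds at most $b^{-23}\epsilon$. Hence $\|Q_i-Q\|$ and $\|v_i-V\|$ are at most $\xi_i$, where $\xi_0=b^5\epsilon$ and $\xi_i=(\xi_{i-1}+5b^{-23}\epsilon)/(1+\lambda)$. Using $(1+\lambda)^{b^8}\ge2^b\ge b^{21}$, we find that the last of these numbers satisfies $\xi\le6b^{-16}\epsilon$.

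The greedy policy has $c_\pi+\bar P_\pi V\ge(1+\lambda)(V-2\xi)$. Multiplying by $L_\pi$ gives $L_\pi c_\pi\ge V-4\xi/\lambda$, and $4\xi/\lambda\le24b^{-9}\epsilon\le\lambda\epsilon$.
\end{proof}

The last lemma is needed only when the rewards lack higher moments. It is an estimate for delayed sums of the kind studied in \cite{Lai74}.

\begin{lemma}\label{lem-delay}
Let $\bar X_\nu$ be the sample means of i.i.d.\ variables $X_i$ with finite variance, and let $0<\gamma<1$. Then $\max_{0\le k\le4\nu^{1-\gamma}}|\bar X_{\nu+k}-\bar X_\nu|=o(\nu^{-1/2})$ a.s.
\end{lemma}

\begin{proof}
We may assume $\E X_1=0$. The difference is at most $\nu^{-1}|\sum_{\nu<i\le\nu+k}X_i|+4\nu^{-\gamma}|\bar X_\nu|$. The second term is $o(\nu^{-1/2})$ by the law of the iterated logarithm.

Fix $\eta>0$. Since $X_i=o(\sqrt i)$ a.s., for large $\nu$ the summands equal $X'_i=X_i\1\{|X_i|\le\eta\sqrt\nu\}$. Moreover, $k|\E X'_i|\le k\E X_1^2/(\eta\sqrt\nu)=o(\sqrt\nu)$. By Bennett's inequality \cite{Ben62}, a sum of independent centered variables bounded by $y$, with total variance at most $\Sigma$, exceeds $x$ in absolute value with probability at most $2(e\Sigma/(xy))^{x/y}$. Apply this to $X_i'-\E X_i'$ with $y=2\eta\sqrt\nu$, $x=3y/\gamma$ and $\Sigma=4\nu^{1-\gamma}\E X_1^2$. The bound is $O(\nu^{-3})$, which is summable over $k$ and $\nu$. By the Borel--Cantelli lemma, the sums are eventually at most $(6\eta/\gamma+o(1))\sqrt\nu$. Let $\eta\downarrow0$.
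\end{proof}

\subsection{A pathwise bound for one procedure}

Fix a base $b$. A \emph{block} is a set of consecutive retained observations of one pair, among its first $b^2N$. Consider the following conditions on a sample path.
\begin{itemize}
\item[(E1)] $\ell_{bN}\le b$, and $\hat P_n$ is $b$-regular for $b^{70}\le n\le bN$.
\item[(E2)] In every block, of any size $k$, the empirical successor distribution is within $b/\sqrt k$ of the true one in $\ell_1$-norm.
\item[(E3)] $\|r\|\le b-1$, and in every block, of any size $k$, the mean reward is within $b/\sqrt k$ of the true one.
\end{itemize}
Under (E1), every observation used by the procedure is among the first $b^2N$ of its pair. Since (E2) covers all blocks and controls whole distributions, the dependence of the iterates and of the schedule on the data plays no role below.

Fix $n\in[2N,bN]$ and trace the output back through the levels. Put $n_{2K+1}=n$. For $j=2K,\dots,1$, let $n_j$ be the starting time of the run that produced the record of level $j$ current at time $n_{j+1}$. By the schedule,
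\begin{equation}\label{eq-times}
 n_j=b^{68+2j}\quad(j\le K),\qquad N\le n_j\le n_{j+1}\le n_j+2m_j\quad(K<j\le 2K).
\end{equation}
With the convention $\hat r_{n_0}=0$, define
\[
 \Gamma_n=\|\hat r_n-\hat r_{n_{2K}}\|+\sum_{j=1}^{2K}\big(\|\hat r_{n_j}-\hat r_{n_{j-1}}\|-\epsilon_{j-1}\big)^+ .
\]

\begin{proposition}\label{prop-path}
Under {\rm(E1)} and {\rm(E2)}, the output of the procedure satisfies $D_n\le b^{72}/n+2\Gamma_n$ for all $n\in[2N,bN]$. If {\rm(E3)} also holds, then $D_n\le b^{73}/n$.
\end{proposition}

\begin{proof}
\emph{Step 1: movement of the empirical kernel.} We claim that
\begin{equation}\label{eq-drift}
 \|\hat P_{n_{j+1}}-\hat P_{n_j}\|\le b^{-32-j},\qquad 1\le j\le2K .
\end{equation}
For $j\le K$, both kernels are within $b/\sqrt{n_j}=b^{-33-j}$ of $P$. For $j=K+i$, consider a pair with $\nu\ge N$ observations at time $n_j$ and $k$ more by time $n_{j+1}$. Then $k\le2bm_j$, and by (E2) its row changes by at most
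\[
 \frac{k}{\nu+k}\Big(\frac b{\sqrt k}+\frac b{\sqrt\nu}\Big)\le\frac{2b\sqrt k}{\nu}\le\frac{2b\sqrt{2b}}{b^{i}\sqrt N}\le b^{-32-j}.
\]

\emph{Step 2: the induction hypothesis.} Define the \emph{defect} of a record after sweep $l$ as
\[
 \max\{\|G-\nu_l\hat P_lg\|,\ \|H-\nu_l\hat P_lh\|\}.
\]
By \eqref{eq-update}, it does not depend on $l$. Let $\rho_j,g_j,h_j,\pi_j$ belong to the traced output of level $j$. We show by induction that:
\begin{itemize}
\item[(a)] $(g_j,h_j)$ is an $\epsilon_j$-solution of $(\hat P_{n_{j+1}},\rho_j)$, and for $j\ge1$ the policy $\pi_j$ is $\epsilon_j$-optimal for this MDP;
\item[(b)] the defect of this record is at most $jb^{46}$.
\end{itemize}
Both hold for the zero record. Assume them for $j-1$, and put $\epsilon=2\epsilon_{j-1}=2b^{2-j}$.

\emph{Step 3: proof of} (a). Since $\|\rho_j-\rho_{j-1}\|\le\epsilon_{j-1}$, the pair $(g_{j-1},h_{j-1})$ is an $\epsilon$-solution of $(\hat P_{n_j},\rho_j)$. Let $\bar w$ and $\bar u$ be its clipped residuals in this MDP. The defect is at most $2Kb^{46}\le b^{47}$, and $n_j\ge b^{68+j}$ by \eqref{eq-times}. Hence
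\[
 \|\tilde w-\bar w\|,\ \|\tilde u-\bar u\|\le b^{47}/n_j\le b^{-21-j}=\tfrac12b^{-23}\epsilon .
\]
By (E2), each kernel $P_i$ in \textsc{Solve} is within $b^{-28}$ of $P$, and so within $2b^{-28}$ of $\hat P_{n_j}$. Thus Lemma~\ref{lem-solve} applies with $\bar P=\hat P_{n_j}$, first to Phase~2 by Lemma~\ref{lem-refine}(i), and then to Phase~3 by Lemma~\ref{lem-refine}(ii). We have $6b^{-2}\epsilon=12\epsilon_j/b\le\epsilon_j/2$. By Lemma~\ref{lem-refine}, $(g_j,h_j)$ is an $(\epsilon_j/2)$-solution of $(\hat P_{n_j},\rho_j)$, and $\pi_j$ is $(\epsilon_j/2)$-optimal for it.

The clipping in the algorithm ensures that $\|\rho_j\|\le\sum_i\epsilon_i\le2b$ and $\|h_j\|\le2b^5\sum_i\epsilon_i\le4b^6$. Now replace $\hat P_{n_j}$ by $\hat P_{n_{j+1}}$. By \eqref{eq-drift} and Lemma~\ref{lem-pert}, all gains change by at most $6b^{-30-j}$. The residual in the definition of a solution changes by at most $4b^{-26-j}$. Both amounts are below $\epsilon_j/4$, which proves (a).

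\emph{Step 4: proof of} (b). Phase~4 runs from $n'=n_j+2b^{66}\le2n_j$ to $n''=n_j+m_j$, and $n''-n'\ge m_j/2$. Row by row, $\nu_{n''}\hat P_{n''}=\nu_{n'}\hat P_{n'}+(\nu_{n''}-\nu_{n'})\check P$. So the error added to $G$ is
\[
 \nu_{n''}(\check P-\hat P_{n''})v=\nu_{n'}(\check P-\hat P_{n'})v ,
\]
and likewise for $H$ and $x$. We have $\nu_{n'}\le2bn_j$ and $\|v\|,\|x\|\le b^5\epsilon$. By (E2), the defect grows by at most
\[
 b^5\epsilon\,\max_z\Big(\frac{b\,\nu_{n'}(z)}{\sqrt{m_j/2}}+b\sqrt{\nu_{n'}(z)}\Big)\le3b^7\epsilon\Big(\frac{n_j}{\sqrt{m_j}}+\sqrt{n_j}\Big).
\]
For $j\le K$ we have $m_j\ge n_j$, so the last bracket is at most $2b^{34+j}$. For $j>K$ we have $m_j\le n_j\le bN$, so it is at most $2bN/\sqrt{m_j}=2b^{36+j}$. In both cases the defect grows by at most $12b^{45}\le b^{46}$. This completes the induction.

\emph{Step 5: the working reward.} The definition of $\rho_j$ gives
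\[
 \|\rho_j-\hat r_{n_j}\|=\big(\|\hat r_{n_j}-\rho_{j-1}\|-\epsilon_{j-1}\big)^+\le\|\rho_{j-1}-\hat r_{n_{j-1}}\|+\big(\|\hat r_{n_j}-\hat r_{n_{j-1}}\|-\epsilon_{j-1}\big)^+ .
\]
Hence $\|\rho_{2K}-\hat r_n\|\le\Gamma_n$. Gains are $1$-Lipschitz in the reward, so (a) gives $D_n\le\epsilon_{2K}+2\Gamma_n$. Here $\epsilon_{2K}=b^{71}/N\le b^{72}/n$.

Under (E3), $\|\hat r_{n_1}\|\le b=\epsilon_0$, and Step~1 proves \eqref{eq-drift} for $\hat r$ as well. All positive parts in $\Gamma_n$ then vanish, and $\Gamma_n\le\epsilon_{2K}$. Thus $D_n\le3b^{72}/n\le b^{73}/n$.
\end{proof}

\subsection{Proofs of the main convergence results}

\begin{proof}[Proof of Theorem~\ref{thm-track}]
There are at most $|\A|b^4N^2$ blocks. Applying Hoeffding's inequality to every subset of $\S$ in every block, we obtain
\begin{equation}\label{eq-prob}
 \Pr(\text{(E2) fails})\le2^{|\S|}|\A|\,b^4N^2e^{-b^2/2}.
\end{equation}
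This is summable in $b$, so a.s.\ (E2) holds for all large $b$. Transitions of probability zero a.s.\ never occur, and (E2) gives $\|\hat P_n-P\|\le b^{-34}$ for $b^{70}\le n\le bN$. By Lemma~\ref{lem-pert}, (E2) therefore implies (E1) once $b$ exceeds a constant $b_0(|\S|,p_{\min},K)$.

The base that supplies the output at sweep $n$ tends to infinity and satisfies $b\le n^\gamma$, where $\gamma=1/(70+2K)$. Since $73\gamma<\delta$ and $\unu_n\le n\ell_n$,
\begin{equation}\label{eq-rate}
 b^{73}/n=O(\unu_n^{-1+\delta}).
\end{equation}

(ii) By the Marcinkiewicz--Zygmund inequality, a centered sum of $k$ rewards has $q$th absolute moment at most $C_qk^{q/2}$, for every $q\ge2$. By Markov's inequality, (E3) fails for large $b$ with probability at most $C_q|\A|b^4N^2b^{-q}$. This decays faster than any power of $b$, since $q$ is arbitrary. So a.s.\ (E3) holds for all large $b$, and Proposition~\ref{prop-path} and \eqref{eq-rate} give the claim.

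(i) By Proposition~\ref{prop-path} and \eqref{eq-rate}, it suffices to show that $\Gamma_n=o(\unu_n^{-1/2})$. By the law of the iterated logarithm, a.s.\ for large $b$, we have $\|\hat r_l-r\|\le b/\sqrt l$ for all $l\in[b^{70},bN]$. As in the first case of Step~1, the summands of $\Gamma_n$ with $j\le K+1$ then vanish.

The remaining terms total at most $\sum_{j=K+1}^{2K}\|\hat r_{n_{j+1}}-\hat r_{n_j}\|$. For these $j$, \eqref{eq-times} gives $n-n_j\le4N/b^2$. So for each pair, the count $\nu=\nu_{n_j}(z)\ge N$ satisfies
\[
 \nu_n(z)-\nu\le4N/b=4N^{1-\gamma}\le4\nu^{1-\gamma},\qquad \nu\ge\unu_n/2 .
\]
By Lemma~\ref{lem-delay}, each of the $K$ terms is $o(\unu_n^{-1/2})$.
\end{proof}

\begin{remark}[A finite-sample form]
Let the rewards lie in $[0,1]$, and let $b\ge b_0(|\S|,p_{\min},K)$. By Hoeffding's inequality, the right side of \eqref{eq-prob} also bounds the probability that (E3) fails. So the procedure has $D_n\le b^{73}/n$ for all $n\in[2N,bN]$, except with probability at most twice that quantity. No optimality gap enters this statement.
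\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm-conv}]
By the strong law and Lemma~\ref{lem-pert}, a.s.\ $g_\pi(\hat\M_n)\to g_\pi$ for every $\pi\in\Pi$. Since $D_n\to0$, we obtain $g^{(n)}\to g^*$ and $g_{\pi^{(n)}}\to g^*$. As $\Pi$ is finite, $\pi^{(n)}\in\Pi^*$ eventually.

Under (E2) and (E3), both $\|\hat P_n-P\|$ and $\|\hat r_n-r\|$ are at most $b^{-34}$, and $D_n\le b^{3-2K}$ for large $b$. So beyond a deterministic threshold on $b$, these two conditions make every policy output from base $b$ gain-optimal. If the rewards have all moments, the conditions fail with a probability that decays faster than any power of $b$. Base $b$ is not used after sweep $b^{71+2K}$. Hence the last nonoptimal sweep has all moments.

It remains to count resources. Procedure $k$ is active at sweep $n$ only if $70\log b_k\le\log n\le(71+2K)\log b_k$. The sequence $(b_k)$ depends only on $K$, and $\log b_{k+1}/\log b_k\to(71+2K)/(70+2K)>1$. So the number of active procedures is bounded in terms of $K$. Each holds $O(K)$ tables of size at most $|\A|$. Each spends $O(K)$ operations per observation and $O(K|\A|)$ per sweep, and a sweep contains at least $|\A|$ observations.

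Suppose the rewards lie in $\{0,1\}$. Because of the rounding, the vectors $v_i,g,h$ have entries that are multiples of $b^{-21-2K}$ of size at most $4b^6$. Every other stored number is obtained by $O(K)$ arithmetic operations from such entries, their running sums, counts and powers of $b$. Since $b\le n$, each is a rational number with $O_K(\log n)$ bits.
\end{proof}

\noindent\emph{Verification of Remark~\ref{rem-all}.} The larger data set contains, for each pair, a bounded number of discarded observations and at most $\ell_{n+1}$ further retained ones. The kernel therefore changes by $O(\ell_{n+1}/\unu_n)$. By Lemma~\ref{lem-delay}, the mean rewards change by $o(\unu_n^{-1/2})$. If all moments are finite, the $i$th retained reward is $O(i^{\delta/2})$ a.s., so they change by $O(\unu_n^{-1+\delta})$. Lemma~\ref{lem-pert} transfers these bounds to the gains.

\section{Proofs of the limit laws and lower bounds}\label{sec-proofs2}

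\begin{proof}[Proof of Theorem~\ref{thm-limit}]
Write $n=n(t)$. Under Assumption~\ref{cond-reg}, $\nu_n(z)/t\to q_z$ a.s. By optional skipping and conditional independence, the retained sequences of different pairs are mutually independent. Let $\bar\psi_{\pi,z}$ be the mean of $\psi_{\pi,z}$ over the first $\nu_n(z)$ retained observations of $z$, and put $X_{t,\pi}=\sum_z\bar\psi_{\pi,z}$.

Apply \eqref{eq-pert} to $\M$ and $\hat\M_n$, with $\pi\in\Pi^*$. The two models differ by $O(\sqrt{\log\log t/t})$ a.s. By Lemma~\ref{lem-pert}, replacing $P'^*_\pi,Z'_\pi$ by $P^*_\pi,Z_\pi$ costs $O(\log\log t/t)$. After this replacement, component $s$ of the right side is $X_{t,\pi}$. For large $t$, every gain-optimal policy of $\hat\M_n$ belongs to $\Pi^*$. Theorem~\ref{thm-track}(i) therefore gives
\begin{equation}\label{eq-expansion}
 T_t-g^*(s)=\max_{\pi\in\Pi^*}X_{t,\pi}+o(t^{-1/2})\qquad\text{a.s.}
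\end{equation}
By Kolmogorov's maximal inequality, replacing each $\nu_n(z)$ by $\lfloor q_zt\rfloor$ changes $\sqrt tX_{t,\pi}$ by a term that vanishes in probability. The central limit theorem now gives $(\sqrt tX_{t,\pi})_\pi\Rightarrow(W_\pi)_\pi$, which proves the first assertion.

For the second, fix $\pi\in\Pi^*$. By Strassen's invariance principle \cite{Str64}, the $k$th partial sums of the $\psi_{\pi,z}$ are, on an enlarged probability space, within $o(\sqrt{k\log\log k})$ of independent Brownian motions $B_z(k)$ with variance parameters $\E_{F_z}\psi_{\pi,z}^2$. His functional law of the iterated logarithm implies that $B_z(\nu_n(z))-B_z(q_zt)=o(\sqrt{t\log\log t})$. Thus
\[
 tX_{t,\pi}=\sum_zB_z(q_zt)/q_z+o\big(\sqrt{t\log\log t}\big)\qquad\text{a.s.}
\]
The sum is a Brownian motion with variance parameter $\operatorname{Var}W_\pi$. Hence $X_{t,\pi}$ and $|X_{t,\pi}|$, multiplied by $\sqrt{t/(2\log\log t)}$, both have upper limit $(\operatorname{Var}W_\pi)^{1/2}$. The assertion follows from \eqref{eq-expansion}.
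\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-eff}]
We use the local method of H\'ajek and Le Cam \cite[Chaps.~6--8]{vdV98}. Put $d_\pi=\sum_z\E_{F_z}[\psi_{\pi,z}\phi_z]$. For large $t$, the kernel of $\M_{\phi,t}$ has the same support as $P$. The expansion used for \eqref{eq-expansion} gives
\begin{equation}\label{eq-local}
 \sqrt t\,\big(g^*(\M_{\phi,t})(s)-g^*(s)\big)\to\max_{\pi\in\Pi^*}d_\pi .
\end{equation}
Let $\Lambda_t(\phi)$ be the likelihood ratio of $\M_{\phi,t}$ to $\M$ for the first $t$ iterations. By Taylor expansion, under $\M$,
\begin{equation}\label{eq-lan}
 \log\Lambda_t(\phi)=t^{-1/2}\sum\phi_z(R,S')-\tfrac12\sum_zq_z\E_{F_z}\phi_z^2+o_{\Pr}(1),
\end{equation}
where the first sum is over all observations.

\emph{Upper bound.} The variables $\sqrt tX_{t,\pi}$ and $\log\Lambda_t(\phi)$ are jointly asymptotically normal, with cross-covariances $d_\pi$. By Le Cam's first lemma, terms that vanish in probability under $\M$ also do so under $\Pr_{\phi,t}$. By his third lemma, $(\sqrt tX_{t,\pi})_\pi\Rightarrow(W_\pi+d_\pi)_\pi$ under $\Pr_{\phi,t}$. By \eqref{eq-expansion} and \eqref{eq-local}, the scaled error converges in distribution to $\max_\pi(W_\pi+d_\pi)-\max_\pi d_\pi$. This variable lies between $W_\mu$ and $\max_\pi W_\pi$, where $\mu$ maximizes $d_\pi$. A union bound gives $(J+1)\bar\Phi(\alpha/\sigma)$.

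\emph{Lower bound.} Choose $\mu\in\Pi^*$ with $\operatorname{Var}W_\mu=\sigma^2$. Fix $\alpha'>\alpha$ and $k\ge1$. For $0\le i\le k$, put $\theta_i=2\alpha'i$ and $\phi^i_z=\theta_i\psi_{\mu,z}/(q_z\sigma^2)$. In this direction $d_\pi=\theta_i\operatorname{Cov}(W_\pi,W_\mu)/\sigma^2$. By the Cauchy--Schwarz inequality and the choice of $\mu$, the limit in \eqref{eq-local} equals $\theta_i$.

For large $t$, the $k+1$ events $\{\sqrt t\,|U_t-g^*(\M_{\phi^i,t})(s)|\le\alpha\}$ are therefore disjoint. The sum of their probabilities under the respective laws $\Pr_{\phi^i,t}$ is at most $\E\max_i\Lambda_t(\phi^i)$. By \eqref{eq-lan}, these likelihood ratios converge jointly in distribution to $\exp(\theta_iW_\mu/\sigma^2-\theta_i^2/(2\sigma^2))$. They are uniformly integrable, since they and their limits are nonnegative with mean one. The expectation thus converges to the integral of the maximum of the normal densities with means $\theta_i$ and variance $\sigma^2$. This integral equals $k+1-2k\bar\Phi(\alpha'/\sigma)$. Hence $\mathcal R(U,\alpha)\ge\frac{2k}{k+1}\bar\Phi(\alpha'/\sigma)$. Let $k\to\infty$ and $\alpha'\downarrow\alpha$.
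\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-memory}]
Suppose the bound fails for some $m$. Then there are two histories of $m$ sweeps, with all rewards zero and with different count tables $C\ne C'$, each of which leads with positive probability to the same state $\omega\in\Omega_m$.

Choose $\pi$ with $(C'-C)_\pi\ne0$. There are a strictly positive probability vector $\bar p$ and a vector $y\in(\frac12,1)^\S$ such that $\bar p^\top(C'-C)_\pi y\ne0$. Let every row of $P$ equal $\bar p^\top$. Let the rewards be Bernoulli and independent of the successors, with mean $y(s)$ at $(s,\pi(s))$ and mean $1/4$ elsewhere. In this MDP, $\pi$ is the unique gain-optimal policy. Moreover, $P^*_\pi=\1\bar p^\top$, the gain $g_\pi$ is constant, and $h_\pi=y-g_\pi$.

For each of the two histories, the event that it occurs and $\omega_m=\omega$ has positive probability. The assumed convergence therefore holds conditionally on either event. Couple the two conditional processes by giving them the same later observations and the same later randomness. Their estimates coincide for $n\ge m$. So their empirical MDPs satisfy $n(g^*(\hat\M'_n)-g^*(\hat\M_n))\to0$ in probability.

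On the other hand, both empirical MDPs converge a.s.\ to $(P,r)$, and so $\pi$ is eventually optimal for both. They have the same rewards, and $\hat P'_n-\hat P_n=(C'-C)/n$. The rows of $C'-C$ sum to zero. Lemma~\ref{lem-pert} then gives
\[
 n\big(g^*(\hat\M'_n)-g^*(\hat\M_n)\big)\to P^*_\pi(C'-C)_\pi h_\pi=\big(\bar p^\top(C'-C)_\pi y\big)\1\ne0\qquad\text{a.s.},
\]
a contradiction.
\end{proof}

\section{Concluding remarks}\label{sec-concl}

In every finite MDP whose rewards have all moments, a learner with a bounded number of scalars per state-action pair can solve the empirical MDP almost to the resolution of one observation. With finite variance alone, it still loses nothing to first order. Neither the transition graph nor a decomposition of the state space is needed for this.

The results concern what is achievable with small memory. The exponents in Algorithm~\ref{alg} make its start-up time far too long for practical use, and the time at which the bounds take effect depends on the unknown kernel. Unlike the base algorithm of \cite{YH26}, ours uses discounted value iteration as a subroutine, though only on residuals. We also do not address bias optimality, which \cite{YH26} treats approximately.

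Two questions remain open. One is whether a simple stochastic approximation scheme has the limit laws of Theorem~\ref{thm-limit} in all multichain MDPs. The other is whether the factor $n^\delta$ in Theorem~\ref{thm-track} can be replaced by a power of $\log n$ while storing only $O(|\A|)$ scalars.

\end{document}
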